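# The Noise Threshold of Joint Schur Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the order of the Gaussian noise level σ tolerated by the joint Schur method of Colombo and Vlassis for symmetric d×d×d tensors of rank d. Suppose the factor matrix has a bounded inverse, bounded columns, and comparable column sums of size at least one. Then, for σ ≤ 1/(20d), every global minimizer has average relative error O(σd). We show that the scale 1/d cannot be improved. For an explicit positive factor matrix, tuned to the noise level, every critical point has error close to one when σd is a large constant. For σ between polylog(d)/d and d^(−3/4), almost all factors returned by a global minimizer on this example are asymptotically orthogonal to all true factors. The cause is a second-order bias of the triangular objective. If σ is known, the bias can be subtracted, and the global minimizers of the corrected objective are accurate on the same examples up to σ = d^(−3/4)/polylog(d).

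## 1. Introduction

Moment methods for latent variable models often end with the task of recovering the columns $z_r$ of a matrix $Z$ from a tensor

$$\hat T=\sum_{r=1}^d z_r\circ z_r\circ z_r+\sigma E. \tag{1}$$

A classical strategy turns this into a joint eigenvalue problem for the slices of $\hat T$ (Leurgans et al., 1993; De Lathauwer et al., 2004; Kuleshov et al., 2015). Colombo & Vlassis (2016a) multiply each slice by the inverse of the sum of all slices, make the products as triangular as possible by one orthogonal similarity, and read the factors off the diagonals. They bound the error to first order in $\sigma$, with an unspecified $O(\sigma^2)$ remainder. They test the method on tensors where $E$ has independent standard Gaussian entries.

We ask how much of this noise the method can tolerate, however well it is analysed and its objective is minimized. The answer has three parts. (1) The remainder hides a term that pulls the triangularizer towards the singular vectors of the sum of the slices. We give an example where this term makes every critical point inaccurate once $\sigma d$ is a large constant. A polylogarithmic factor later, global minimizers also lose the directions of the factors. (2) Under the conditioning assumptions (4) below, with column sums of size at least one, global minimizers are accurate when $\sigma d$ is small. The threshold therefore has order exactly $1/d$. (3) If $\sigma$ is known and the sum of the slices is observed accurately, subtracting the term raises the tolerated noise to $d^{-3/4}$, up to logarithms.

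**Notation.** The Euclidean or Frobenius norm is $\|\cdot\|$ and the spectral norm is $\|\cdot\|_{\rm op}$. The strictly lower triangular part of $A$ is $\mathrm{low}(A)$, and $[A,B]=AB-BA$. We put $[d]=\{1,\dots,d\}$, $q=\mathbf 1/\sqrt d$, $J=I-qq^T$ and $\zeta_r=Je_r$. If $U\in \mathrm O(d)$ has columns $u_j$, then $P^U_S=\sum_{j\in S}u_ju_j^T$. The letters $c,C$ denote positive constants, and $x\lesssim y$ means $x\le C(\log d)^Cy$. The dimension is always sufficiently large. "With high probability" (w.h.p.) means with probability at least $1-d^{-20}$, and we intersect only $O(d^8)$ such events.

## 2. Joint Schur decomposition under Gaussian noise

Let $Z\in\mathbb R^{d\times d}$, and let $E$ in (1) have independent $\mathcal N(0,1)$ entries. Denote the slices of $\hat T$ and $E$ by $\hat m_k$ and $E_k$. The method forms $\hat m=\sum_k\hat m_k$ and $\hat M_k=\hat m_k\hat m^{-1}$, and minimizes

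$$\mathcal L(U)=\sum_{k=1}^d\|\mathrm{low}(U^T\hat M_kU)\|^2,\qquad U\in\mathrm O(d). \tag{2}$$

It returns the vectors $\hat\lambda_j$ as estimates of the normalized factors $\lambda_r$, where

$$\hat\lambda_j=(u_j^T\hat M_ku_j)_{k=1}^d,\qquad \lambda_r=z_r/(\mathbf 1^Tz_r). \tag{3}$$

We consider the class $\mathcal Z(\chi,s)$ of matrices satisfying

$$\|Z^{-1}\|_{\rm op}\le1,\qquad \|z_r\|\le\chi,\qquad s\le|\mathbf 1^Tz_r|\le\chi s\quad\text{for all }r. \tag{4}$$

In this class $1/\chi\le s\|\lambda_r\|\le\chi$. We therefore measure the average relative error by

$$\mathrm{err}(U)=\min_{\pi}\frac sd\sum_j\|\hat\lambda_j-\lambda_{\pi(j)}\|,$$

where $\pi$ ranges over permutations. The two relevant noise parameters are

$$\varepsilon=\sigma d,\qquad \delta=\varepsilon/s .$$

The second controls the relative error of $\hat m$. We always assume $\delta\le1/20$.

### 2.1. The bias of the triangular objective

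Write $\hat m=m+\varepsilon G$, where $m=Z\,\mathrm{diag}(\mathbf 1^TZ)Z^T$ and $G=d^{-1}\sum_kE_k$. Standard Gaussian estimates (Vershynin, 2018) give, w.h.p.,

$$\|G\|_{\rm op}\le3,\qquad \|E\|\le2d^{3/2},\qquad \sup_{\|x\|=\|y\|=1}\|(x^TE_ky)_k\|\le C\sqrt d. \tag{5}$$

Define

$$R=m\hat m^{-1},\quad B=s\hat m^{-1},\quad H=B^TB,\quad y_r=Z^{-T}e_r,\quad F_k=\sum_rs(\lambda_r)_k\,z_ry_r^T .$$

Then $s\hat M_k=F_kR+\sigma E_kB$. Since $R=(I+\varepsilon Gm^{-1})^{-1}$ and $\|m^{-1}\|_{\rm op}\le1/s$, (5) implies

$$\|R-I\|_{\rm op}\le4\delta,\qquad \|R\|_{\rm op}\le2,\qquad\|B\|_{\rm op}\le2. \tag{6}$$

Fix an orthonormal basis $f_1,\dots,f_{d-1}$ of $q^\perp$, and put $D_k=\sum_lf_{kl}F_lR$ and $\Gamma_k=\sum_lf_{kl}E_l$. The $\Gamma_k$ are independent standard Gaussian matrices, and they are independent of $G$. For symmetric $X,Y$ let

$$\begin{aligned}
Q(X,Y)&=\textstyle\sum_k\mathrm{tr}(XD_kYD_k^T),\\
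\Xi_1(X,Y)&=2\sigma\textstyle\sum_k\mathrm{tr}(XD_kYB^T\Gamma_k^T),\\
\Xi_2(X,Y)&=\sigma^2\textstyle\sum_k\big(\mathrm{tr}(X\Gamma_kBYB^T\Gamma_k^T)-\mathrm{tr}X\,\mathrm{tr}(HY)\big).
\end{aligned}$$

Given $G$, the form $\Xi=\Xi_1+\Xi_2$ has mean zero. For any bilinear form $\Phi$, write $\Phi[U]=\sum_{i>j}\Phi(u_iu_i^T,u_ju_j^T)$.

**Lemma 1.** *For every $U\in\mathrm O(d)$,*

$$s^2\mathcal L(U)=Q[U]+\sigma^2(d-1)\mathcal B(U)+\Xi[U],\qquad \mathcal B(U)=\sum_j(d-j)\,u_j^THu_j. \tag{7}$$

*Proof.* An orthogonal mixing of the $\hat M_k$ leaves (2) unchanged. The combination with coefficients $q$ is $I/\sqrt d$ and contributes nothing. Hence $s^2\mathcal L(U)=\sum_{k<d}\sum_{i>j}(u_i^T(D_k+\sigma\Gamma_kB)u_j)^2$. Expanding the squares gives (7). ∎

The function $\mathcal B$ is the sorting cost of Brockett (1991). It is minimized by the matrix $W=(w_1,\dots,w_d)$ of eigenvectors of $H$, ordered so that the eigenvalues satisfy $h_1\le\dots\le h_d$. It appears because multiplication by $\hat m^{-1}$ makes the noise anisotropic, while column $j$ has $d-j$ entries below the diagonal. Removing it gives the corrected objective

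$$\mathcal L_c(U)=\mathcal L(U)-\sigma^2(d-1)\sum_j(d-j)\|\hat m^{-1}u_j\|^2. \tag{8}$$

### 2.2. Threshold theorems

The lower bound uses the factor matrix

$$Z=I+\frac{\kappa-1}{d}\mathbf 1\mathbf 1^T,\qquad \kappa=\varepsilon/\delta. \tag{9}$$

Its condition number is $\kappa$. In the range considered below it belongs to $\mathcal Z(2,\kappa)$.

**Theorem 1.** *Fix $0<\delta\le1/20$. There are constants $C_0,d_0$, depending only on $\delta$, such that the following holds with probability at least $1-1/d$ whenever $d\ge d_0$, $4\le\varepsilon\le d^{1/4}$, and $Z$ is given by (9).*

*(i) Every critical point $U$ of $\mathcal L$ satisfies $\mathrm{err}(U)\ge1-C_0\varepsilon^{-1/20}$.*

*(ii) Suppose also that $\varepsilon\ge(\log d)^{C_0}$. Let $U$ satisfy $\mathcal L(U)\le\mathcal L(W)$, as every global minimizer does. Then, for all but $2d/\sqrt\varepsilon$ indices $j$,*

$$|\cos\angle(\hat\lambda_j+t\mathbf 1,\,z_r)|\le\varepsilon^{-1/5}\qquad\text{for all }r\in[d],\ t\in\mathbb R .$$

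**Theorem 2.** *There is an absolute constant $C$ such that the following holds with probability at least $1-1/d$ whenever $d\ge C$, $Z\in\mathcal Z(\chi,s)$ and $\delta\le1/20$.*

*(i) Every global minimizer of $\mathcal L$ satisfies $\mathrm{err}(U)\le C\chi^5(\delta+\varepsilon)$.*

*(ii) Every global minimizer of $\mathcal L_c$ satisfies $\mathrm{err}(U)\le C\chi^5\big(\delta+(1+\varepsilon)d^{-1/4}(\log d)^C\big)$.*

**Remarks.** For $\chi=2$ and $s\ge1$, Theorems 1(i) and 2(i) place the threshold at $\sigma\asymp1/d$, with no logarithmic gap. Given $\eta>0$, choose first $\delta$ small and then $\varepsilon$ large, both independent of $d$. The matrix (9) then has a bounded condition number. Every critical point of $\mathcal L$ has error at least $1-\eta$, while every global minimizer of $\mathcal L_c$ has error at most $\eta$. The same separation of errors holds for all larger $\varepsilon$ up to $d^{1/4}/\mathrm{polylog}(d)$.

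Theorem 1(i) applies to any algorithm that converges to a critical point of (2), even one started at an exact triangularizer of the noiseless problem. Theorem 1(ii) shows that rescaling or recentring the output of a global minimizer does not repair it.

The example is otherwise favourable to the method. Its entries are positive, its column sums are equal, and $z_r^Tz_{r'}=\mathbb 1_{r=r'}+O(d^{-1/2})$. The parameter $\kappa$ is tuned to the noise so that $\hat m$ has relative error $O(\delta)$.

### 2.3. Comparison with related results

**The bounds of Colombo & Vlassis (2016a,b,c).** These a priori and a posteriori bounds are first-order statements, as are the joint eigenvalue bounds of He et al. (2024). Theorem 1 does not contradict them, but limits the range of any nonasymptotic version. For (9), $\varepsilon$ is asymptotically the ratio of the noise and signal Frobenius norms. The synthetic comparison of Colombo & Vlassis (2016a) keeps this ratio at most $10^{-2}$.

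**The negative results of Afsari (2007) and Beltrán et al. (2019).** Afsari describes a bias caused by whitening with an inexact matrix before orthogonal joint diagonalization. This is the closest earlier observation that we know. The term $\mathcal B$ has a different source, the unequal column lengths of the triangular mask, and it would appear even with an exact normalizing matrix. Beltrán et al. prove that algorithms which reduce the tensor to two slices are numerically unstable. Their argument does not cover (2), which uses all slices.

**Other noise thresholds.** For orthonormal factors, the spectral-norm bounds of Auddy & Yuan (2020) allow estimation when $\sigma\ll d^{-1/2}$. For a single planted factor, the scale $d^{-3/4}$ is familiar from tensor PCA (Montanari & Richard, 2014; Hopkins et al., 2015). The idea of centring $\sum_kE_k\otimes E_k$ comes from the latter work. We need a localized form of it, on spectral subspaces of $H$.

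## 3. A tensor on which the bias dominates

This section proves Theorem 1, and its constants may depend on $\delta$. Here $s=\kappa$ and $B=(Z^2+\delta G)^{-1}$. Also $R=Z^2B$ and $z_r=\zeta_r+\alpha q$, where $\alpha=\kappa/\sqrt d$. With $\hat y_r=B^Tz_r$, (6) gives

$$D_k=\sum_rf_{kr}z_r\hat y_r^T,\qquad \sum_rz_rz_r^T\preceq\kappa^2I,\qquad\sum_r\hat y_r\hat y_r^T\preceq4I,\qquad\|B^Tq\|\le2\kappa^{-2}. \tag{10}$$

Expand (3) in the basis $q,f_1,\dots,f_{d-1}$. Writing $\odot$ for the entrywise product, we get

$$\kappa\hat\lambda_j=\alpha q+J(Zu_j\odot ZBu_j)+\nu(u_j),\qquad \nu(u)=\sigma\sum_k(u^T\Gamma_kBu)f_k. \tag{11}$$

Define unit vectors $v_a$ by $Bw_a=\sqrt{h_a}\,v_a$, and put $P_S=P^W_S$. A symmetric matrix $X$ is *supported on* $S$ if $X=P_SXP_S$. A subset of $[d]$ is *simple* if it is a union of at most two intervals. Below, $I$ and $I'$ denote intervals when used as index sets.

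### 3.1. The normalizing matrix

We first show that the eigenvalues of $H$ do not cluster. The proof uses the standard resolvent method (Pastur & Shcherbina, 2011).

**Lemma 2.** *Let $d^{-1/2}\le\eta\le1/2$. W.h.p., every interval of length $\eta$ contains at most $Cd\eta\log(1/\eta)$ of the $h_a$.*

*Proof.* Let $A=Z^2+\delta G$. By (5), all but one of its singular values lie in $[1/2,3/2]$, where $x\mapsto x^{-2}$ is bi-Lipschitz. It thus suffices to count eigenvalues of $\mathcal H=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}$ in that range. Put

$$\mathcal R=(\mathcal H-x-\mathrm i\eta)^{-1},\qquad g=\frac{\mathrm{tr}\,\mathcal R}{2d},\qquad\mu=\sup_x\mathbb E\,\mathrm{Im}\,g .$$

At most $4d\eta\,\mathrm{Im}\,g$ eigenvalues lie within $\eta$ of $x$. Summing over intervals of length $2\eta$ within distance one of $x$ shows that the nuclear norm satisfies $\mathbb E\|\mathcal R\|_*\le Cd(1+\mu\log(1/\eta))$.

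Both diagonal blocks of $\mathcal R$ have trace $dg$. Gaussian integration by parts therefore gives

$$\mathbb E\sum_{a,b}G_{ab}\mathcal R_{d+b,a}=-\delta d\,\mathbb Eg^2-\frac\delta d\,\mathbb E\sum_{a,b}\mathcal R_{d+b,a}^2 .$$

The last sum has modulus at most $d/\eta^2\le d^2$. The left side has modulus at most $\mathbb E(\|G\|_{\rm op}\|\mathcal R\|_*)\le3\mathbb E\|\mathcal R\|_*+1$. Hence $|\mathbb Eg^2|\le C(1+\mu\log(1/\eta))$.

As a function of the standard Gaussian matrix $\sqrt d\,G$, $g$ has Lipschitz constant at most $1/(d\eta^2)\le1$, so its variance is bounded. It follows that $\mu^2\le C(1+\mu\log(1/\eta))$, and so $\mu\le C\log(1/\eta)$. By Gaussian concentration, w.h.p.

$$\mathrm{Im}\,g\le\mu+C\sqrt{\log d}/(d\eta^2)\le C\log(1/\eta)$$

at all points of an $\eta$-grid of $[1/2,3/2]$. This gives the count. ∎

Next we show that the eigenvectors of $H$ are unrelated to the factors. For symmetric $X$ let $\varphi(X)=J(\zeta_r^TX\zeta_r)_{r\in[d]}$, and note that $\|\varphi(X)\|\le\|X\|$. Call a linear space $\mathcal X(G)$ of symmetric matrices *equivariant* if $\mathcal X(OGO^T)=O\mathcal X(G)O^T$ for every rotation $O$ fixing $q$.

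**Lemma 3.** *Let $\mathcal X$ be equivariant, of dimension $p=p(G)$. W.h.p., all $X\in\mathcal X$ satisfy*

$$\|\varphi(X)\|_1\le C\sqrt{p/d+\log d}\;\|X\|,\qquad\|\varphi(X)\|\lesssim\frac{\sqrt{p+d}}d\|X\| .$$

*Moreover, w.h.p. $|w_a^T\zeta_r|+|v_a^T\zeta_r|\lesssim d^{-1/2}$ for all $a,r$.*

*Proof.* Let $O$ be an independent uniform rotation fixing $q$. It commutes with $Z$, and $OGO^T$ has the law of $G$. We may therefore fix $G$ and rotate $\mathcal X$, $w_a$ and $v_a$ by $O$. The last assertion is then concentration on the sphere of $q^\perp$.

Let $x\in\{0,\pm1\}^d$ have $k$ nonzero entries and mean $\bar x$. Then $x^T\varphi(X)=\langle X,Y_x\rangle$, where $Y_x=J\,\mathrm{diag}(x)J-\bar xJ$. This is a traceless symmetric matrix on $q^\perp$, with $\|Y_x\|\le\sqrt k$ and $\|Y_x\|_{\rm op}\le2$.

Let $\gamma(O)$ be the norm of the projection of $O^TY_xO$ onto $\mathcal X$. The traceless symmetric matrices on $q^\perp$ form an irreducible representation of dimension of order $d^2$, so $\mathbb E\gamma^2\le Cpk/d^2$. Also $\gamma$ is $4$-Lipschitz, so $\mathbb P(\gamma>\mathbb E\gamma+t)\le e^{-cdt^2}$ (Meckes, 2019, Theorem 5.17). Take $t=C\sqrt{k\log d/d}$, and apply a union bound over $k$ and the at most $(2d)^k$ choices of $x$. We obtain, for all $x$ and all $X$ in the rotated space,

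$$|x^T\varphi(X)|\le C\sqrt k\,\frac{\sqrt{p+d\log d}}{d}\|X\| .$$

The case $k=d$ is the first bound. Dividing by $k$ bounds the $k$th largest modulus of an entry of $\varphi(X)$. Summing the squares gives the second bound. ∎

Apply Lemma 3 to the matrices supported on a simple set $S$, to the line spanned by $P_I$, and to the images of these spaces under $X\mapsto BXB^T$. For $X$ supported on $S$ and $n\ge\max(|S|,\sqrt d)$, this gives

$$\|\varphi(X)\|+\|\varphi(BXB^T)\|\lesssim\frac nd\|X\|,\qquad\|\varphi(P_I)\|+\|\varphi(BP_IB^T)\|\lesssim\sqrt{|I|/d}. \tag{12}$$

The last assertion of the lemma, together with (10), gives

$$\|P_Sz_r\|^2\lesssim\kappa^2|S|/d,\qquad\|P_S\hat y_r\|^2\lesssim|S|/d. \tag{13}$$

### 3.2. Fluctuations of the objective

We use two consequences of the noncommutative Khintchine inequality, for matrices with at most $d^2$ rows and columns (Lust-Piquard & Pisier, 1991; Tropp, 2015). First, a Gaussian series with fixed coefficients $A_k$ has, w.h.p., spectral norm

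$$\lesssim\max\Big(\big\|\sum A_kA_k^T\big\|_{\rm op},\ \big\|\sum A_k^TA_k\big\|_{\rm op}\Big)^{1/2}.$$

Second, by symmetrization, independent centred random matrices satisfy, for $p\ge\log d$,

$$\Big(\mathbb E\big\|\sum A_k\big\|_{\rm op}^p\Big)^{1/p}\le C\sqrt p\,\Big(\sum(\mathbb E\|A_k\|_{\rm op}^p)^{2/p}\Big)^{1/2}. \tag{14}$$

**Lemma 4.** *W.h.p., for all simple sets $S,S'$, all intervals $I$, and all $X,Y$ supported on $S,S'$ respectively,*

$$|\Xi(X,Y)|\lesssim\sigma^2\sqrt d\,(|S|+|S'|)\|X\|\|Y\|, \tag{15}$$

$$|\Xi(X,P_I)|+|\Xi(P_I,X)|\lesssim\sigma^2|S|\sqrt{d|I|}\,\|X\|. \tag{16}$$

*For $\Xi_2$ alone, these bounds hold for every $Z\in\mathcal Z(\chi,s)$, with absolute constants.*

*Proof.* Condition on $G$. Let $W_S$ and $V_S$ have columns $w_a$ and $v_a$ for $a\in S$. Identify $X$ with $W_S^TXW_S$ and $Y$ with $W_{S'}^TYW_{S'}$. Put

$$\tilde\Gamma_k=W_S^T\Gamma_kV_{S'},\qquad\tilde D_k=W_S^TD_kW_{S'},\qquad\Theta=\mathrm{diag}(\sqrt{h_a})_{a\in S'} .$$

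The $\tilde\Gamma_k$ are independent standard Gaussian matrices, $\|\Theta\|_{\rm op}\le2$, and

$$\Xi_1=2\sigma\sum_k\mathrm{tr}(X\tilde D_kY\Theta\tilde\Gamma_k^T),\qquad\Xi_2=\sigma^2\sum_k(1-\mathbb E)\,\mathrm{tr}(X\tilde\Gamma_k\Theta Y\Theta\tilde\Gamma_k^T).$$

The $L^p$ norm of $\|\tilde\Gamma_k\|_{\rm op}^2$ is at most $C(|S|+|S'|+p)$. By (14) with $p$ of order $\log d$ and Markov's inequality, $\sum_k(1-\mathbb E)\tilde\Gamma_k\otimes\tilde\Gamma_k$ has spectral norm $\lesssim\sqrt d(|S|+|S'|)$ w.h.p. This proves (15) for $\Xi_2$.

When $S'=I$, each entry of $\sum_k(1-\mathbb E)\tilde\Gamma_k\Theta^2\tilde\Gamma_k^T$ is a sum of $(d-1)|I|$ independent centred subexponential variables. Bernstein's inequality bounds it by $\lesssim\sqrt{d|I|}$. The same holds for $\sum_k(1-\mathbb E)\tilde\Gamma_k^T\tilde\Gamma_k$ when the first set is $I$. Cauchy–Schwarz gives (16) for $\Xi_2$.

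For $\Xi_1$, Bessel's inequality for the $f_k$, with (10) and (13), yields

$$\Big\|\sum_k\tilde D_k\tilde D_k^T\Big\|_{\rm op}\le\kappa^2\max_r\|P_{S'}\hat y_r\|^2\lesssim\frac{\kappa^2|S'|}d,\qquad\Big\|\sum_k\tilde D_k^T\tilde D_k\Big\|_{\rm op}\le4\max_r\|P_Sz_r\|^2\lesssim\frac{\kappa^2|S|}d .$$

So the Gaussian series $\sum_k\tilde\Gamma_k\otimes\tilde D_k$ has spectral norm $\lesssim\kappa(|S|+|S'|)/\sqrt d$. Since $\kappa/\sqrt d=\sigma\sqrt d/\delta$, this proves (15).

The same two bounds show that the entries of $\sum_k\tilde D_k\Theta\tilde\Gamma_k^T$ (when the second set is $I$) and of $\sum_k\tilde D_k^T\tilde\Gamma_k\Theta$ (when the first set is $I$) are centred Gaussians of variance $\lesssim\kappa^2|I|/d$. This proves (16). ∎

To pass from these bounds to the objective, we use the dyadic splitting of a triangle (Kwapień & Pełczyński, 1970). Bisect $[d]$ repeatedly. Then $\{(i,j):i>j\}$ is a disjoint union of rectangles $I'\times I$, where $I$ and $I'$ are the two halves of a bisected interval. There are $O(\log d)$ levels, and the intervals within a level are disjoint. Thus

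$$\Phi[U]=\sum_{(I',I)}\Phi(P^U_{I'},P^U_I). \tag{17}$$

Within a level, $\sum_I\|P_I^U\|^2\le d$ and $\sum_I\|[X,P_I^U]\|^2\le2\|X\|^2$. Consequently, if $\Phi$ has norm $\beta$ with respect to Frobenius norms and $X$ is skew-symmetric, then

$$|\Phi[U]|\lesssim\beta d,\qquad\Big|\tfrac{\mathrm d}{\mathrm dt}\Phi[e^{tX}U]\big|_{t=0}\Big|\lesssim\beta\sqrt d\,\|X\|. \tag{18}$$

### 3.3. Critical points

*Proof of Theorem 1(i).* Let $U$ be a critical point and put $N=\sum_j(j/d)u_ju_j^T$. We first show that $N$ nearly commutes with $H$. Differentiate (7) along $e^{tX}U$ at $t=0$, with $X$ skew-symmetric.

By Bessel's inequality and (10), $\sum_k\|D_k\|^2\le Cd$ and $\sum_k\|[D_k,X]\|^2\le C\kappa^2\|X\|^2$. Since $Q[U]=\sum_k\|\mathrm{low}(U^TD_kU)\|^2$, its derivative has modulus at most $C\varepsilon\sqrt d\|X\|$.

By (15) and (18), the derivative of $\Xi[U]$ has modulus $\lesssim\varepsilon^2\|X\|$. This is at most $\varepsilon\sqrt d\|X\|$, because $\varepsilon\le d^{1/4}$.

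The derivative of $\mathcal B(U)=d\,\mathrm{tr}H-d\,\mathrm{tr}(HN)$ is $d\langle X,[N,H]\rangle$. Taking $X=[N,H]$ and using $\sigma^2d(d-1)\ge\varepsilon^2/2$, we get

$$\|[N,H]\|\le C\sqrt d/\varepsilon. \tag{19}$$

Now let $\eta=\varepsilon^{-1/2}$ and $K=\lceil\varepsilon^{1/4}\rceil$. Let $Y$ be $\cos(2\pi kN)$ or $\sin(2\pi kN)$, where $1\le k<K$. Then $\mathrm{tr}\,Y=0$ and $\|Y\|_{\rm op}\le1$. Computing in the eigenbasis of $N$ gives $\|[Y,H]\|\le2\pi k\|[N,H]\|$.

Write $Y=Y'+Y''$, where $Y'$ retains the entries $(a,b)$ in the basis $W$ with $|h_a-h_b|\le\eta$. Then $\|Y''\|\le\|[Y,H]\|/\eta\le C\varepsilon^{-1/4}\sqrt d$. By Lemma 2, $Y'$ lies in an equivariant space, independent of $U$, of dimension at most $Cd^2\eta\log(1/\eta)$. Lemma 3 gives

$$\sum_r|\zeta_r^TY\zeta_r|\le\|\varphi(Y')\|_1+\sqrt d\,\|Y''\|+|q^TYq|\le Cd\varepsilon^{-1/5}.$$

The Fejér kernel is nonnegative and equals $K$ at zero. Therefore

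$$\sum_j(\zeta_r^Tu_j)^4\le\frac1K\sum_{|k|<K}\Big(1-\frac{|k|}K\Big)\big|\zeta_r^Te^{2\pi\mathrm ikN}\zeta_r\big|^2 .$$

Each modulus on the right is at most one. Summing over $r$ gives $\sum_j\|Ju_j\|_4^4\le Cd\varepsilon^{-1/5}$, and hence $d^{-1}\sum_j\|Ju_j\|_\infty\le C\varepsilon^{-1/20}$.

Finally, (5), (10) and (11) give

$$\kappa\|\hat\lambda_j\|\le\alpha+2(\|Ju_j\|_\infty+\alpha)+C\varepsilon/\sqrt d .$$

The average of the right side is at most $C\varepsilon^{-1/20}$, whereas $\kappa\|\lambda_r\|=\|z_r\|\ge1$ for every $r$. ∎

### 3.4. Global minimizers

To prove that directions are lost, we must push the signal term of (11) below the noise term, which has size $\sigma\sqrt d=\varepsilon/\sqrt d$. This requires much finer information than (19). Put $p_{aj}=(w_a^Tu_j)^2$ and

$$\Omega(U)=\sum_{a,j}(a-j)^2p_{aj}.$$

**Lemma 5.** *Under the hypotheses of Theorem 1(ii), $\Omega(U)\le\varepsilon d^2$.*

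*Proof.* We compare the cost of moving away from $W$ with the possible gain.

*Step 1: the signal form.* Let $\psi(X)=J(z_r^TXz_r)_r=\varphi(X)+2\alpha JXq$, and let $\Psi(X,Y)=\langle\psi(X),\psi(BYB^T)\rangle$. From $\sum_kf_kf_k^T=J$ and $\sum_rz_r\hat y_r^T=R$ we obtain

$$Q(X,Y)=\Psi(X,Y)+\tfrac1d\mathrm{tr}(XZ^2)\,\mathrm{tr}(YB^TZ^2B)-\tfrac1d\mathrm{tr}(XRYR^T).$$

Substituting $Z^2=I+(\kappa^2-1)qq^T$ and using (6) and (10) gives $Q[U]=\Psi[U]+\mathcal B(U)/d+O(\kappa^2)$, uniformly in $U$. With $\Delta=\Psi+\Xi$, (7) becomes

$$\kappa^2\mathcal L(U)=\tau\mathcal B(U)+\Delta[U]+O(\kappa^2),\qquad\tau=\sigma^2(d-1)+1/d. \tag{20}$$

Let $\omega=\sqrt{\varepsilon d}$. Suppose that $X,Y$ are supported on simple sets of sizes at most $n,n'$, where $n,n'\ge\omega$. By (10) and (12),

$$\|\psi(X)\|\lesssim\Big(\frac nd+\frac\varepsilon{\sqrt d}\Big)\|X\|,\qquad\|\psi(BYB^T)\|\lesssim\frac{n'}d\|Y\|,$$

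$$\|\psi(P_I)\|\lesssim\varepsilon\sqrt{|I|/d},\qquad\|\psi(BP_IB^T)\|\lesssim\sqrt{|I|/d}.$$

Combining these with Lemma 4 and $\sigma=\varepsilon/d$, we get

$$|\Delta(X,Y)|\lesssim\sigma^2\varepsilon^{-1/2}nn'\|X\|\|Y\|,\qquad|\Delta(X,P_I)|+|\Delta(P_I,X)|\lesssim\sigma^2n\sqrt{d|I|}\,\|X\|. \tag{21}$$

*Step 2: the gain.* For an interval $I$ in (17), let $X_I=P_I^U-P_I$. Let $\rho(a)$ be the distance from $a$ to the nearer endpoint of $I$. For $l\ge0$, the set $S_l=\{a:\rho(a)\le2^l\omega\}$ is simple and has size at most $n_l=6\cdot2^l\omega$.

Work in the basis $W$. Let $X_I^{(l)}$ retain those entries $(a,b)$ of $X_I$ for which $l$ is the least index with $a,b\in S_l$. On these entries, $n_l\le12(\omega+\max(\rho(a),\rho(b)))$. There are $O(\log d)$ nonzero pieces, so $N_I=\sum_ln_l\|X_I^{(l)}\|$ satisfies

$$N_I^2\lesssim\sum_a(\omega+\rho(a))^2\|X_Iw_a\|^2 .$$

Now $\|X_Iw_a\|^2$ is the sum of $p_{aj}$ over those $j$ for which exactly one of $a,j$ belongs to $I$. For such $j$ we have $\rho(a)\le|a-j|$. A given pair $(a,j)$ arises for at most two intervals per level. Therefore

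$$\sum_IN_I^2\lesssim\sum_{a,j}(\omega+|a-j|)^2p_{aj}\le2\Omega_+,\qquad\text{where }\Omega_+=\varepsilon d^2+\Omega(U).$$

Substitute $P_I^U=P_I+\sum_lX_I^{(l)}$ into (17), and apply (21) and Cauchy–Schwarz:

$$\begin{aligned}|\Delta[U]-\Delta[W]|&\lesssim\sigma^2\sum_{(I',I)}\Big(\varepsilon^{-1/2}N_{I'}N_I+\sqrt{d|I|}\,N_{I'}+\sqrt{d|I'|}\,N_I\Big)\\&\lesssim\sigma^2\big(\varepsilon^{-1/2}\Omega_++d\sqrt{\Omega_+}\big)\le2\sigma^2\varepsilon^{-1/2}\Omega_+ .\end{aligned} \tag{22}$$

*Step 3: the cost.* We have $\mathcal B(U)=\sum_{t<d}\mathrm{tr}(HP^U_{[t]})$. Since $P^U_{[t]}-P_{[t]}$ is traceless, we may subtract $h_t$ from $H$ in the $t$th term of $\mathcal B(U)-\mathcal B(W)$. This gives

$$\mathcal B(U)-\mathcal B(W)=\sum_{a,j}p_{aj}c_{aj},\qquad c_{aj}=\sum_{\min(a,j)\le t<\max(a,j)}|h_a-h_t| .$$

Lemma 2 with $\eta=d^{-1/2}$ gives $|a-t|\lesssim\sqrt d+d|h_a-h_t|$. Summing over $t$ yields $(a-j)^2\lesssim\sqrt d\,|a-j|+d\,c_{aj}$, and hence $(a-j)^2\lesssim d+d\,c_{aj}$. Thus

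$$\Omega(U)\lesssim d^2+d\,(\mathcal B(U)-\mathcal B(W)). \tag{23}$$

Now use $\mathcal L(U)\le\mathcal L(W)$, together with $\tau\ge\sigma^2d/2$ and $\kappa^2=\sigma^2d^2/\delta^2$. Equations (20), (22) and (23) give

$$\Omega(U)\lesssim d^2+\varepsilon^{-1/2}\Omega_+\le2\varepsilon^{-1/2}\Omega_+ .$$

If $C_0$ is large enough, this implies $\Omega(U)\le\Omega_+/2$, which is the claim. ∎

*Proof of Theorem 1(ii).* Let $b=\varepsilon^{3/4}\sqrt d$. Call $j$ *good* if $\sum_a(a-j)^2p_{aj}\le b^2$ and $|q^Tu_j|\le1/\kappa$. By Lemma 5, at most $d/\sqrt\varepsilon+\kappa^2\le2d/\sqrt\varepsilon$ indices are not good. Fix a good $j$ and write $u=u_j$.

*The signal term.* Split $u=\sum_{l\ge0}u^{(l)}$ according to its coordinates in the basis $W$. The piece $u^{(0)}$ has the coordinates with $|a-j|\le b$, and $u^{(l)}$ has those with $2^{l-1}b<|a-j|\le2^lb$. Then $\|u^{(l)}\|\le2^{1-l}$.

Every vector $x$ satisfies $\|Jx\|_4^2\le\|\varphi(xx^T)\|+\|x\|^2/\sqrt d$. By (12), both $\|Ju^{(l)}\|_4^2$ and $\|JBu^{(l)}\|_4^2$ are therefore $\lesssim2^{-l}b/d$. The components of $Zu$ and $ZBu$ along $q$ have length at most one, and $\|q\|_4=d^{-1/4}\le\sqrt{b/d}$. Summing over $l$, we conclude that

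$$\|Zu\odot ZBu\|\le\|Zu\|_4\|ZBu\|_4\lesssim b/d=\varepsilon^{-1/4}\sigma\sqrt d. \tag{24}$$

*The noise term.* Let $S=\{a:|a-j|\le d^{3/4}\}$ and $u'=P_Su$. Then $\|u-u'\|\le b\,d^{-3/4}\le\varepsilon^{-1/4}$. By (5),

$$\|\nu(u)-\nu(u')\|\le C\varepsilon^{-1/4}\sigma\sqrt d. \tag{25}$$

Condition on $G$. We claim that w.h.p., for all unit vectors $x\in\mathrm{span}(w_a:a\in S)$ and $y\in\mathrm{span}(v_a:a\in S)$,

$$\Big\|\sum_k(x^T\Gamma_ky)f_k\Big\|\ge\tfrac12\sqrt d,\qquad\Big\|\sum_k(x^T\Gamma_ky)f_k\Big\|_\infty\le Cd^{3/8}. \tag{26}$$

For fixed $x,y$, the first norm is at least $0.9\sqrt d$ except with probability $e^{-cd}$. Nets of small constant mesh on the two spheres have $e^{O(d^{3/4})}$ points, and (5) extends the bound from the nets to all $x,y$. For the second inequality, each coordinate is the bilinear form of an $|S|\times|S|$ matrix with independent Gaussian entries of variance at most one. Such a matrix has spectral norm at most $C\sqrt{|S|}$. This proves (26).

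By (6), $\|Bu\|\ge\|JRu\|\ge\|Ju\|-4\delta\ge3/4$. So $\|u'\|$ and $\|Bu'\|$ are both at least $1/2$. Put $\xi=\kappa J\hat\lambda_j$. For $C_0$ large, (11) and (24)–(26) give

$$\|\xi\|\ge c\,\sigma\sqrt d,\qquad\|\xi\|_\infty\lesssim\varepsilon^{-1/4}\sigma\sqrt d .$$

Each vector $\hat\lambda_j+t\mathbf 1$ is a multiple of some $\xi+t'q$, and $(\xi+t'q)^Tz_r=\xi_r+t'\alpha$. Since $\|z_r\|\ge1$, the modulus of the cosine is at most

$$\|\xi\|_\infty/\|\xi\|+\alpha\lesssim\varepsilon^{-1/4}.$$

This is at most $\varepsilon^{-1/5}$ when $C_0$ is large. ∎

## 4. Recovery guarantees

We return to a general $Z\in\mathcal Z(\chi,s)$, and constants are now absolute. Both parts of Theorem 2 rest on the following global stability estimate.

**Lemma 6.** *On the event (5), if $\sum_k\|\mathrm{low}(U^TF_kU)\|^2\le\theta^2d$, then*

$$\mathrm{err}(U)\le8\chi^3\theta+4\chi^2\delta+C\varepsilon/\sqrt d .$$

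*Proof.* The matrix with entries $x_{jr}=(u_j^Tz_r)(u_j^Ty_r)$ has all row and column sums equal to one. Put $\ell_r=\sum_{i>j}(u_i^Tz_r)^2(u_j^Ty_r)^2$. The matrix with columns $s\lambda_r$ has least singular value at least $1/\chi$, so $\sum_r\ell_r\le\chi^2\theta^2d$.

Let $x$ be the $r$th column of $(x_{jr})$. By Cauchy–Schwarz,

$$\|x\|_1(\|x\|_1-\|x\|_\infty)\le2\sum_{i>j}|x_ix_j|\le2\sqrt{\ell_r}\,\|z_r\|\|y_r\|\le2\chi\sqrt{\ell_r}.$$

Let $j(r)$ index an entry of $x$ of largest modulus. Since the entries sum to one, $\|x-e_{j(r)}\|_1\le4\chi\sqrt{\ell_r}$. These distances total at most $4\chi^2\theta d$.

Let $n_j$ count the $r$ with $j(r)=j$. The row sums give $\sum_j|n_j-1|\le4\chi^2\theta d$. Changing $\frac12\sum_j|n_j-1|$ values makes $r\mapsto j(r)$ a bijection. Hence $(x_{jr})$ is within $8\chi^2\theta d$ of a permutation matrix in entrywise $\ell_1$ norm.

It remains to use the identity

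$$s\hat\lambda_j=\sum_rx_{jr}\,s\lambda_r+\big(u_j^TF_k(R-I)u_j\big)_k+\sigma\big(u_j^TE_kBu_j\big)_k .$$

The first term contributes at most $8\chi^3\theta$ to the average error. Since $\sum_k\|F_k\|^2\le\sum_rs^2\|\lambda_r\|^2\|z_r\|^2\le\chi^4d$, the second contributes at most $4\chi^2\delta$. By (5), the third contributes at most $C\sigma\sqrt d$. ∎

*Proof of Theorem 2.* Let $U_\circ$ be the orthogonal factor in a QR decomposition of $Z$. It triangularizes every $F_k$.

(i) By (5) and (6),

$$\beta:=\Big(\sum_k\|s\hat M_k-F_k\|^2\Big)^{1/2}\le C(\chi^2\delta+\varepsilon)\sqrt d .$$

If $\mathcal L(U)\le\mathcal L(U_\circ)$, the triangle inequality gives $\sum_k\|\mathrm{low}(U^TF_kU)\|^2\le4\beta^2$. Lemma 6 gives the claim.

(ii) By Lemma 1, $s^2\mathcal L_c(U)=Q[U]+\Xi[U]$. Lemma 4 and (18) give $\sup_U|\Xi_2[U]|\lesssim\varepsilon^2\sqrt d$.

Given $G$, each $\Xi_1[U]$ is a centred Gaussian with standard deviation at most $C\sigma\chi^2\sqrt d$. On the event (5), it is $C\sigma\chi^2d^2$-Lipschitz in $U$. A $1/d$-net of $\mathrm O(d)$ has $e^{O(d^2\log d)}$ points, so w.h.p. $\sup_U|\Xi_1[U]|\lesssim\chi^2\varepsilon\sqrt d$.

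Since $\sum_kF_k=sI$, the quantities $Q[U]^{1/2}$ and $(\sum_k\|\mathrm{low}(U^TF_kU)\|^2)^{1/2}$ differ by at most $4\chi^2\delta\sqrt d$. If $\mathcal L_c(U)\le\mathcal L_c(U_\circ)$, then $Q[U]\le Q[U_\circ]+2\sup|\Xi[\cdot]|$. Lemma 6 therefore applies with

$$\theta=8\chi^2\delta+C\chi(1+\varepsilon)d^{-1/4}(\log d)^C,$$

which gives the claim. ∎

## 5. Conclusions

Over the class (4) with $\chi=2$ and $s\ge1$, joint Schur tensor decomposition tolerates independent Gaussian noise of order $1/d$, and no more in the worst case. On our example the obstruction is a sorting term in the objective. No choice of initialization or critical point avoids it, and subtracting it gains a factor $d^{1/4}$ up to logarithms.

Several questions remain. The loss of directions is proved only when $\sigma d\ge\mathrm{polylog}(d)$, and only for points whose objective value is at most $\mathcal L(W)$. Theorem 2 concerns global minimizers, and we have not shown that they can be computed efficiently. We also do not know whether $d^{-3/4}$ is the limit for the corrected objective.

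## References

Afsari, B. A bias-variance dilemma in joint diagonalization and blind source separation. In *IEEE International Symposium on Information Theory*, 2007.

Auddy, A and Yuan, M. Perturbation bounds for (nearly) orthogonally decomposable tensors. arXiv:2007.09024, 2020.

Beltrán, C, Breiding, P, and Vannieuwenhoven, N. Pencil-based algorithms for tensor rank decomposition are not stable. *SIAM Journal on Matrix Analysis and Applications*, 40, 2019.

Brockett, RW. Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems. *Linear Algebra and its Applications*, 146, 1991.

Colombo, N and Vlassis, N. Tensor decomposition via joint matrix Schur decomposition. In *International Conference on Machine Learning*, 2016a.

Colombo, N and Vlassis, N. Approximate joint matrix triangularization. arXiv:1607.00514, 2016b.

Colombo, N and Vlassis, N. A posteriori error bounds for joint matrix decomposition problems. In *Advances in Neural Information Processing Systems*, 2016c.

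De Lathauwer, L, De Moor, B, and Vandewalle, J. Computation of the canonical decomposition by means of a simultaneous generalized Schur decomposition. *SIAM Journal on Matrix Analysis and Applications*, 26, 2004.

He, H, Kressner, D, and Plestenjak, B. Randomized methods for computing joint eigenvalues, with applications to multiparameter eigenvalue problems and root finding. arXiv:2409.00500, 2024.

Hopkins, SB, Shi, J, and Steurer, D. Tensor principal component analysis via sum-of-squares proofs. In *Conference on Learning Theory*, 2015.

Kuleshov, V, Chaganty, A, and Liang, P. Tensor factorization via matrix factorization. In *AISTATS*, 2015.

Kwapień, S and Pełczyński, A. The main triangle projection in matrix spaces and its applications. *Studia Mathematica*, 34, 1970.

Leurgans, SE, Ross, RT, and Abel, RB. A decomposition for three-way arrays. *SIAM Journal on Matrix Analysis and Applications*, 14, 1993.

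Lust-Piquard, F and Pisier, G. Non commutative Khintchine and Paley inequalities. *Arkiv för Matematik*, 29, 1991.

Meckes, ES. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

Montanari, A and Richard, E. A statistical model for tensor PCA. In *Advances in Neural Information Processing Systems*, 2014.

Pastur, L and Shcherbina, M. *Eigenvalue Distribution of Large Random Matrices*. American Mathematical Society, 2011.

Tropp, JA. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8, 2015.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.
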